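\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\UU}{\mathcal U}
\newcommand{\MM}{\mathcal M}
\newcommand{\Ab}{\mathsf A}
\newcommand{\Eb}{\overline{\mathsf E}}
\newcommand{\Ib}{\mathsf I}
\newcommand{\Ub}{\mathsf U}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}

\title{Exact Penalization of the Adversarial Maximum Clique Problem:\\
a proof by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the penalized min-max program proposed by Bomze, Faccio, Rinaldi
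and Spisso for finding a largest clique common to a family of graphs. Their
main theorem identifies the stable global minimizers of this program with the
maximum common cliques. We give a short proof of both implications, which
consists in sorting the coordinates of a feasible point and applying the
Cauchy--Schwarz inequality once. The proof also shows that every global
minimizer is stable, and that a smaller penalty parameter suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}

For integers $a$ and $b$, write $[a\!:\!b]=\{i\in\mathbb Z: a\le i\le b\}$.
All graphs in this note are simple and have vertex set $V=[1\!:\!n]$, where
$n\ge2$. The adjacency matrix of a graph $\G$ is $\Ab_\G$, and $\omega(\G)$ is
the largest size of a clique in $\G$, that is, of a set of pairwise adjacent
vertices. We use $\e$ for the all-ones vector, $\Ib_n$ for the identity matrix,
$\norm{\cdot}$ for the Euclidean norm, and
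$\Delta^V=\{\x\in\R^n_+:\e\T\x=1\}$ for the standard simplex. The support of
$\x$ is $\supp(\x)=\{i:x_i\ne0\}$. A nonempty set $S\subseteq V$ has the
incidence vector $\y(S)\in\{0,1\}^n$ and the characteristic vector
$\x(S)=\y(S)/|S|\in\Delta^V$.

Continuous approaches to cliques go back to Motzkin and Straus~\cite{MS}, who
showed that the maximum of $\x\T\Ab_\G\x$ over $\Delta^V$ is $1-1/\omega(\G)$.
In~\cite{B}, Bomze replaced $\Ab_\G$ by $\frac12\Ib_n+\Ab_\G$, after which the
global maximizers are precisely the characteristic vectors of maximum cliques.
In~\cite{HR}, Hungerford and Rinaldi obtained the same conclusion for a whole
class of regularizers. More recently, regularized formulations for $s$-plexes
were studied in~\cite{BBR}, and exact penalties for bicliques in~\cite{EG}.

These works concern a single graph. In~\cite{BFRS}, Bomze, Faccio, Rinaldi and
Spisso let an adversary select the graph from a given family, and ask for a
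largest vertex set that is a clique whatever the selection. Their main
structural result, \cite[Theorem~2]{BFRS}, encodes these sets as the
\emph{stable} global minimizers of a nonsmooth penalized program. Our aim is a
simpler proof of that theorem.

\subsection{Preliminary formulation}\label{sec:model}

The following model is taken from~\cite{BFRS}. Let $\UU$ be a nonempty set of
matrices of the form $\Ub=\frac12\Ib_n+\Ab_\G$, and let $\G_\Ub=(V,E_\Ub)$ be
the graph belonging to $\Ub$. A \emph{common clique} is a set $C\subseteq V$
that is a clique in $\G_\Ub$ for every $\Ub\in\UU$. From now on,
$\omega\in[1\!:\!n]$ denotes the largest size of a common clique, and common
cliques of this size are called \emph{maximum}.

Put $\Eb=\e\e\T-\frac12\Ib_n$. Given $\beta>0$, $\gamma>0$ and
$\eps\in(0,\frac1n]$, the objective and the feasible set are
\begin{align*}
G(\x,\y)&=\max_{\Ub\in\UU}\Bigl[-\x\T\Ub\x+\beta\,\x\T(\Eb-\Ub)\x
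          -\frac1{2\gamma}\norm{\y}^2\Bigr],\\
\Delta^V_\eps&=\bigl\{(\x,\y)\in\Delta^V\times[0,1]^n:\
          \eps y_i\le x_i\le y_i\ \text{ for all } i\in V\bigr\},
\end{align*}
and the problem under study is
\begin{equation}\label{eq:problem}
\min\bigl\{G(\x,\y):(\x,\y)\in\Delta^V_\eps\bigr\}.
\end{equation}

\subsection{Contributions}\label{sec:contrib}

The only earlier proof we know of is the one in~\cite{BFRS}. Adapting the
strategy of~\cite{HR}, it analyzes local minimizers on the face of one common
clique, and then local and global minimizers on the union of these faces
(Propositions~2--4 there). Points outside this union with binary $\y$ are
excluded using the optimal value of the program in~\cite{B} (Theorem~1 there).
Finally, stability and a perturbation of $\eps$ are used to force $\y$ to be
binary. In comparison, this note offers the following.

\begin{itemize}
\item All these steps are replaced by one elementary estimate
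(Lemma~\ref{lem:sort}), valid at every feasible point. We need no local
analysis, no perturbation, no distinction between binary and fractional $\y$,
and no version of the Motzkin--Straus theorem.

\item The estimate determines \emph{all} global minimizers
of~\eqref{eq:problem}, under a weaker condition on $\beta$
(Theorem~\ref{thm:global}). In particular, it shows that no point with
fractional $\y$ does better than a maximum common clique. This is needed for
the ``if'' part of \cite[Theorem~2]{BFRS}, and it is not spelled out in the
argument given there, which starts from a point assumed to be a stable
minimizer.
\end{itemize}

Several ingredients are borrowed. Bounding the penalty from below by a single
missing edge is a step in the proof of \cite[Theorem~1]{BFRS}. Merging vertex
weights before applying Cauchy--Schwarz is in the spirit of~\cite{MS}, and
deriving exact penalization from an error bound is a standard principle (see,
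e.g.,~\cite{P}). What we add is the choice of the missing edge among the
$\omega+1$ heaviest vertices, so that this one edge controls both $\x$ and $\y$.

Section~\ref{sec:main} contains the complete proof, and
Section~\ref{sec:conclusion} some closing comments.

\section{Sorting leads to the maximum common clique}\label{sec:main}

\subsection{Isolating the penalty term}

For $\x\in\Delta^V$ define
\[
P(\x):=\max_{\Ub\in\UU}\x\T(\Eb-\Ub)\x
      =\max_{\Ub\in\UU}\sum_{\{i,j\}\in\binom V2\setminus E_\Ub}2x_ix_j .
\]
All summands are nonnegative. Hence $P(\x)\ge0$, with equality if and only if
$\supp(\x)$ is a common clique. Since $\x\T\Eb\x=1-\frac12\norm{\x}^2$ on
$\Delta^V$, writing $-\Ub=-\Eb+(\Eb-\Ub)$ gives
\begin{equation}\label{eq:split}
G(\x,\y)=\frac12\norm{\x}^2-1-\frac1{2\gamma}\norm{\y}^2+(1+\beta)P(\x).
\end{equation}

\subsection{The role of the $\omega+1$ heaviest vertices}

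A feasible point supported on a common clique has $\norm{\x}^2\ge1/\omega$ and
$\norm{\y}^2\le\omega$. We now show that any feasible point satisfies these
bounds up to a multiple of $P(\x)$.

\begin{lemma}\label{lem:sort}
For every $(\x,\y)\in\Delta^V_\eps$,
\begin{equation}\label{eq:bounds}
\norm{\x}^2+\binom n2P(\x)\ge\frac1\omega
\qquad\text{and}\qquad
\norm{\y}^2-\frac{n-1}{2\eps^2}\,P(\x)\le\omega .
\end{equation}
\end{lemma}

\begin{proof}
Relabel the vertices so that $x_1\ge x_2\ge\dots\ge x_n$. We claim that
\begin{equation}\label{eq:key}
2x_ix_j\le P(\x)\qquad
\text{for all } i\in[\omega\!:\!n],\ j\in[\omega+1\!:\!n].
\end{equation}
This is vacuous if $\omega=n$. Otherwise $[1\!:\!\omega+1]$ is too large to be
a common clique, so there are vertices $h<k\le\omega+1$ that are nonadjacent in
some $\G_\Ub$. As $h\le\omega\le i$ and $k\le\omega+1\le j$, we get
$2x_ix_j\le2x_hx_k\le P(\x)$, as claimed.

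The $\omega$ numbers $x_1,\dots,x_{\omega-1}$ and $x_\omega+\dots+x_n$ sum to
one. By Cauchy--Schwarz and~\eqref{eq:key},
\[
\frac1\omega
\le\sum_{i<\omega}x_i^2+\Bigl(\sum_{i\ge\omega}x_i\Bigr)^2
=\norm{\x}^2+\sum_{\omega\le i<j\le n}2x_ix_j
\le\norm{\x}^2+\binom n2P(\x).
\]
Next use $y_j\le1$ for $j\le\omega$ and $y_j\le x_j/\eps$ for $j>\omega$. By
\eqref{eq:key} with $i=j$,
\[
\norm{\y}^2\le\omega+\frac1{\eps^2}\sum_{j>\omega}x_j^2
\le\omega+\frac{n-1}{2\eps^2}\,P(\x).\qedhere
\]
\end{proof}

\subsection{Global minimizers and their stability}

We introduce a penalty threshold and the set of intended solutions:
\begin{align*}
\beta^*(\eps)&:=\frac{n(n-1)}4+\frac{n-1}{4\gamma\eps^2}-1,\\
\MM&:=\bigl\{(\x(C),\y(C)): C\text{ is a maximum common clique}\bigr\}.
\end{align*}
The set $\MM$ is nonempty and does not depend on $\eps$, $\beta$ or $\gamma$.

\begin{theorem}\label{thm:global}
Let $\eps\in(0,\frac1n]$, $\gamma>0$ and $\beta>\beta^*(\eps)$. Then the set of
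global minimizers of~\eqref{eq:problem} is $\MM$.
\end{theorem}

\begin{proof}
The points of $\MM$ are feasible because $\eps\le1/\omega\le1$.
By~\eqref{eq:split}, they all have the value
$\nu:=\frac1{2\omega}-1-\frac{\omega}{2\gamma}$. For an arbitrary
$(\x,\y)\in\Delta^V_\eps$, rearranging~\eqref{eq:split} gives
\begin{equation}\label{eq:certificate}
\begin{split}
G(\x,\y)-\nu={}&\frac12\Bigl[\norm{\x}^2+\binom n2P(\x)-\frac1\omega\Bigr]
 +\frac1{2\gamma}\Bigl[\omega-\norm{\y}^2+\frac{n-1}{2\eps^2}P(\x)\Bigr]\\
 &+\bigl(\beta-\beta^*(\eps)\bigr)P(\x).
\end{split}
\end{equation}
The two brackets are nonnegative by Lemma~\ref{lem:sort}, and the last term is
nonnegative by assumption. So every point of $\MM$ is a global minimizer.

Conversely, at a global minimizer all three terms vanish, which means
$P(\x)=0$, $\norm{\x}^2=1/\omega$ and $\norm{\y}^2=\omega$. Thus
$C:=\supp(\x)$ is a common clique. The vector $\y\in[0,1]^n$ vanishes outside
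$C$, since $\eps y_i\le x_i$. Therefore $\omega=\norm{\y}^2\le|C|\le\omega$,
which forces $|C|=\omega$ and $\y=\y(C)$. Finally,
$\norm{\x-\x(C)}^2=\norm{\x}^2-\frac2\omega+\frac1\omega=0$.
\end{proof}

It remains to recall the notion of stability from \cite[Definition~1]{BFRS}.

\begin{definition}\label{def:stable}
Let $\eps\in(0,\frac1n]$ and $\gamma>0$. For $\delta\in[0,\eps)$ put
$\eps_\delta=\eps-\delta$, and let a penalty parameter $\beta_{\eps_\delta}$ be
given. We call $(\x,\y)$ a \emph{stable global minimizer} if, for some
$\bar\delta\in(0,\eps)$, it is a global minimizer of~\eqref{eq:problem} with
parameters $(\eps_\delta,\beta_{\eps_\delta},\gamma)$ for every
$\delta\in[0,\bar\delta]$.
\end{definition}

The theorem of Bomze, Faccio, Rinaldi and Spisso now follows by comparing
thresholds.

\begin{theorem}[{\cite[Theorem~2]{BFRS}}]\label{thm:stable}
Let $\eps\in(0,\frac1n]$ and $\gamma>0$, and suppose that the penalty
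parameters satisfy
\begin{equation}\label{eq:beta}
\beta_{\eps_\delta}>
\Bigl(1-\frac1{2(n-1)}+\frac n{2\gamma}\Bigr)\frac1{2\eps_\delta^2}.
\end{equation}
Then $(\x,\y)\in\Delta^V_\eps$ is a stable global minimizer
of~\eqref{eq:problem} if and only if $\y\in\{0,1\}^n$ and $\x=\x(C)$ for a
maximum common clique $C$.
\end{theorem}

\begin{proof}
Since $n\ge2$ and $\eps_\delta\le1/n$, condition~\eqref{eq:beta} implies
\[
\beta_{\eps_\delta}>\frac1{4\eps_\delta^2}+\frac n{4\gamma\eps_\delta^2}
\ge\frac{n^2}4+\frac n{4\gamma\eps_\delta^2}>\beta^*(\eps_\delta).
\]
By Theorem~\ref{thm:global}, the set of global minimizers is $\MM$ for every
$\delta$. Hence $\MM$ is also the set of stable global minimizers. Feasible
points satisfy $\supp(\y)=\supp(\x)$, so a feasible point $(\x(C),\y)$ has
binary $\y$ exactly when $\y=\y(C)$. The points described in the statement are
therefore those of $\MM$.
\end{proof}

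\begin{remark}
The definition in~\cite{BFRS} can also be read as requiring stability for all
$\eps\in(0,\frac1n]$ and all $\gamma>0$ simultaneously. The proof covers this
reading too, because $\MM$ is independent of the parameters. Moreover, all
points of $\MM$ have binary $\y$, so adding the constraint $\y\in\{0,1\}^n$
to~\eqref{eq:problem} does not change the minimizers. This recovers
\cite[Theorem~1]{BFRS}.
\end{remark}

\begin{remark}
For $\eps=1/n$, the threshold in Theorem~\ref{thm:global} is the best one that
is independent of $\UU$. Take the family of all graphs with exactly one missing
edge, so that $\omega=1$. The feasible point $(\e/n,\e)\notin\MM$ has
$P(\e/n)=2/n^2$ and attains equality in both parts of~\eqref{eq:bounds}.
By~\eqref{eq:certificate}, its value is at most $\nu$ whenever
$\beta\le\beta^*(1/n)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The exactness of the adversarial clique formulation of~\cite{BFRS} rests on one
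combinatorial fact: the $\omega+1$ heaviest vertices of a feasible point miss an
edge in some graph of the family. The penalty on this edge outweighs whatever
the two quadratic regularizers can gain from spreading the weight over more
than $\omega$ vertices. Consequently, under~\eqref{eq:beta}, global minimizers
and stable global minimizers coincide. The argument concerns global solutions
only, and leaves untouched the question raised in~\cite{BFRS} of relating local
minimizers to maximal common cliques.

\end{document}
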